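\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\rlin}{\mathcal{R}_{\mathrm{OLO}}}
\newcommand{\rcvx}{\mathcal{R}_{\mathrm{OCO}}}
\newcommand{\bx}{\bar{x}}

\title{Minimax Regret of Switching-Constrained Online Convex Optimization
with Slowly Varying Losses: Two Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Yu, Lawrence and Karbasi proved that $T$ rounds of online convex
optimization with fewer than $K$ switches have minimax regret
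$\Theta(T/\sqrt K)$. The rate has no phase transition and is attained by
mini-batching. Their adversary changes its loss abruptly when the player moves.
We determine how far this adversary can be slowed down, and how far the rate
improves beyond that point. For linear losses on the Euclidean ball with
gradient variation $\sum_t|w_t-w_{t-1}|^2\le V^2$, we show that the minimax
regret in every dimension is
\[
\Theta\left(\min\left\{\frac{T}{\sqrt K},\;
\frac{VT^{3/2}}{K^{7/4}}+\frac{VT}{K}\right\}\right).
\]
For constant $V$ there are two phase transitions, at $K=T^{2/5}$ and
$K=T^{2/3}$. The lower bound comes from an adversary that turns gradually. The
matching algorithm chooses its switching times online, and it has to: every
fixed schedule, including mini-batching, can be worse by a factor of order
$K^{1/4}$. We obtain the rate for every $\ell_p$ measure of variation with
$2\le p\le\infty$. For general convex losses and domains we find its dependence
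on the dimension up to a logarithmic factor. Finally, for $K\le T^{2/3}$ we show
that knowing $V$ only within a factor $2^J$ multiplies the regret by
$\Theta(J^{1/4})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In online convex optimization (OCO), a player and an adversary meet for $T$
rounds. In round $t$ the player picks an action $x_t$ from a compact convex set
$\cD$. The adversary sees $x_t$ and reveals a convex loss $f_t:\cD\to\bR$. The
player wants to keep the regret
\[
\sum_{t=1}^T f_t(x_t)-\min_{x\in\cD}\sum_{t=1}^T f_t(x)
\]
small. When changing an action is expensive, as in redeploying a model or
rebalancing a portfolio, one asks in addition that she make fewer than $K$
\emph{switches}, that is, rounds with $x_t\ne x_{t-1}$. Equivalently, her actions
must form at most $K$ constant \emph{blocks}.

Chen et al.~\cite{chen} showed that this game has value $\Theta(T/\sqrt K)$ for
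all $K\le T$. Up to constants, the player can do no better than to switch at
equally spaced times. Their lower bound uses an adversary that answers each
switch within the same round, by a change as large as the loss itself. Rare
updates, however, are most attractive when the environment changes gradually.
Does the lower bound survive if the adversary cannot turn at once? When it does
not, what is the right rate, and are equally spaced switches still optimal?

We keep the protocol of~\cite{chen} and measure how fast the losses change.
Write $|\cdot|$ for the Euclidean norm and $\|f\|$ for the Lipschitz constant of
$f$ on $\cD$. The set $\cD$ lies in the unit ball of $\bR^n$. Put $f_0=0$ and
\[
\delta_t=\|f_t-f_{t-1}\|,\qquad \delta=(\delta_1,\dots,\delta_T).
\]
Fix $V>0$ and $p\in[2,\infty]$, and let $1/p+1/q=1$. The adversary must satisfy
\begin{equation}\label{eq:class}
\|f_t\|\le 1\quad\text{for all }t,\qquad\qquad \|\delta\|_p\le V.
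\end{equation}
For $p=2$ this bounds the gradient variation of~\cite{chiang} by $V^2$. For
$p=\infty$ it bounds the drift in each round by $V$, and the choice $V=2$
recovers the unrestricted game. The player knows $T,K,p,V$, and $1\le K\le T$.

We write $\rlin$ for the minimax regret of online linear optimization (OLO),
where $\cD$ is the unit ball and $f_t(x)=w_t\cdot x$. This is the main game
of~\cite{chen}. We write $\rcvx$ for the supremum over $\cD$ of the minimax
regret with arbitrary convex losses. Unless stated otherwise, the constants in
$O$, $\Omega$ and $\Theta$ are universal.

\section{Related Work}\label{sec:related}

Without a switching constraint, the minimax regret of OLO is
$\Theta(\sqrt T)$~\cite{abernethy}. Chiang et al.~\cite{chiang} refined the
upper bound to $O(\|\delta\|_2)$. Rakhlin and Sridharan~\cite{rakhlin} developed
the general optimistic method: if a prediction $\hat w_t$ is available before
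each round and $\sum_t|w_t-\hat w_t|^2\le Q^2$, then regret $O(Q)$ is achievable
on the unit ball.

With a switching constraint and an adaptive adversary, the tight rate is that
of~\cite{chen}, whose upper bound uses mini-batching~\cite{arora}. Sherman and
Koren~\cite{sherman} treated strongly convex losses. Against an oblivious
adversary, randomization gives better rates for experts~\cite{altschuler} and
for OCO~\cite{sherman,agarwal}, and the experts problem has a phase
transition~\cite{altschuler}. Other variants bound the distance the player
travels~\cite{wang}, or charge for switches while comparing against a moving
benchmark~\cite{mhaisen}. We know of no earlier work that determines the minimax
regret under both a switching budget and a variation budget.
Section~\ref{sec:contributions} states what a direct combination of known
methods gives.

Our proofs borrow several ideas. The adversary's choice of sign and the
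quadratic telescoping in Section~\ref{sec:slow} come from the one-dimensional
lower bound of~\cite{chen}. The idea that profits from hints can pay for a
learner's regret is due to Dekel et al.~\cite{dekel}. Closest to our algorithm is
the work of Bhaskara et al.~\cite{bhaskara}, who showed that a few randomly timed
hints suffice against an oblivious adversary. Their player may move in every
round. Ours is deterministic, receives no hints, and must also account for the
switches that her profits cost. The potential in Section~\ref{sec:anchor} is a
version of the one in~\cite{abernethy}. Exponential weights with a Gaussian
prior, which we use in Appendix~\ref{app:convex}, were applied to switching
budgets in~\cite{agarwal}.

\section{Contributions}\label{sec:contributions}

Our rates are values of one function,
\[
\rho(\ell)=\frac{T}{\sqrt K}\,\min\left\{1,\frac{V\ell^{1/q}}{K^{1/p}}\right\}.
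\]
Up to constants, the minimum is the largest size of loss that an adversary
obeying~\eqref{eq:class} can reverse $K$ times, if it takes $\ell$ rounds over
each reversal. Rescaling the adversary of~\cite{chen} gives the lower bound
$\Omega(\rho(1))$. Mini-batching combined with the optimistic method gives the
upper bound $O(\rho(T/K))$. These can differ by the factor $(T/K)^{1/q}$, and in
general neither is tight. For real $d\ge1$, define
\[
\ell_d=\max\left\{1,\frac{T\sqrt{\min\{d,K\}}}{K^{3/2}}\right\}.
\]

\begin{theorem}[Minimax regret of OLO]\label{thm:main}
For all $n\ge1$, $1\le K\le T$, $V>0$ and $p\in[2,\infty]$, we have
$\rlin=\Theta(\rho(\ell_1))$. In particular,
\begin{compactenum}[(a)]
\item $\rlin=\Theta\left(\min\left\{\frac{T}{\sqrt K},\,
\frac{VT^{3/2}}{K^{7/4}}+\frac{VT}{K}\right\}\right)$ for $p=2$;
\item $\rlin=\Theta\left(\min\left\{\frac{T}{\sqrt K},\,
\frac{VT^{2}}{K^{2}}+\frac{VT}{\sqrt K}\right\}\right)$ for $p=\infty$.
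\end{compactenum}
\end{theorem}

The theorem says how far the lower bound of~\cite{chen} can be strengthened. An
adversary can force regret $\Omega(T/\sqrt K)$ if and only if it is allowed
gradient variation $V^2=\Omega(\min\{K,K^{5/2}/T\})$. For drift, the threshold
is $V=\Omega(\min\{1,K^{3/2}/T\})$. Below these thresholds the dependence on $K$
changes. For example, with $p=2$ and $V=1$,
\[
\rlin=\begin{cases}
\Theta(T/\sqrt K), & K\le T^{2/5},\\
\Theta(T^{3/2}/K^{7/4}), & T^{2/5}\le K\le T^{2/3},\\
\Theta(T/K), & K\ge T^{2/3}.
\end{cases}
\]

The timing of the switches now matters. A player has a \emph{fixed schedule} if
she names, before the game, fewer than $K$ rounds at which she may switch.

\begin{prop}[Fixed schedules]\label{prop:fixed}
The minimax regret of OLO among players with a fixed schedule is
$\Theta(\rho(T/K))$.
\end{prop}

For $K\le T^{2/3}$ and small $V$, a fixed schedule therefore loses a factor of
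order $K^{1/4}$ when $p=2$, and of order $\sqrt K$ when $p=\infty$.

The rate $T/\sqrt K$ of~\cite{chen} extends to all convex losses and domains
with no dependence on the dimension. The rate of Theorem~\ref{thm:main} does not.

\begin{theorem}[Minimax regret of OCO]\label{thm:convex}
For the same range of parameters,
\[
\Omega\big(\rho(\ell_n)\big)\le\rcvx\le O\big(\rho(\ell_{n\log(eK)})\big).
\]
The lower bound already holds for linear losses on a cube.
\end{theorem}

These bounds differ by at most a factor $O(\log^{1/(2q)}(eK))$. They match up to
constants if $K\le n$ or $K^3\ge nT^2\log(eK)$. For $p=2$, the dimension
multiplies the term $VT^{3/2}/K^{7/4}$ by $\min\{n,K\}^{1/4}$, up to this
logarithmic factor.

Last, we consider a player who does not know $V$. Take OLO with $p=2$, and drop
the condition $|w_t|\le1$ so that the problem is invariant under scaling. Given
$V_0>0$ and an integer $J\ge1$, call a player \emph{$\alpha$-adaptive} if, on
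every sequence with $\|\delta\|_2\le2^JV_0$, she makes fewer than $K$ switches
and has regret at most $\alpha\max\{V_0,\|\delta\|_2\}$. Without a switching
constraint, the doubling trick gives $\alpha=O(1)$ for every $J$. With the
constraint, there is a price.

\begin{theorem}[Unknown variation]\label{thm:adapt}
There is a universal $c>0$ such that, if $K\le T^{2/3}$ and $1\le J\le cK$, the
best achievable $\alpha$ is $\Theta(J^{1/4}\,T^{3/2}/K^{7/4})$.
\end{theorem}

Section~\ref{sec:lower} proves Proposition~\ref{prop:fixed} and the lower bounds
of Theorems~\ref{thm:main} and~\ref{thm:convex}. Section~\ref{sec:upper} proves
the upper bounds, with one step for general convex losses deferred to
Appendix~\ref{app:convex}. Section~\ref{sec:adapt} proves
Theorem~\ref{thm:adapt}.

\section{Lower Bound}\label{sec:lower}

\subsection{Arbitrary Switching Times}\label{sec:slow}

An adversary that needs $L$ rounds to turn concedes about $L$ at each switch,
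because the player can exploit the old loss while it fades. It can afford this
as long as $KL$ is small compared with $T/\sqrt K$. On a $d$-dimensional cube
inscribed in the ball, it can use one coordinate at a time and concede only about
$L/\sqrt d$ per switch. This explains the definition of $\ell_d$.

We work on the unscaled cube $[-1,1]^d$, for an integer $1\le d\le K$. Let
\[
H=T\sqrt{d/K},\qquad R=\frac{2H}{d},\qquad
L=\left\lceil\frac{H}{128K}\right\rceil .
\]
Since $R/2=T/\sqrt{Kd}\ge1$ and $H/K\le R/2$, we have
\begin{equation}\label{eq:params}
L\le R/2,\qquad K(L-1)\le H/128\le T/128,\qquad L\ge \ell_d/128 .
\end{equation}

The adversary plays consecutive \emph{pulses}. Let $W$ be the sum of the loss
vectors played so far. In the first round $t$ of a pulse, the adversary takes the
first coordinate $j$ with $|W_j|<R$. If there is none, it plays $0$ for the rest
of the game. Otherwise, having seen $x_t$, it picks $\epsilon\in\{\pm1\}$ with
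\begin{equation}\label{eq:sign}
\epsilon\,(x_{t,j}+W_j/R)\ge0 .
\end{equation}
Throughout the pulse it plays $\epsilon h e_j$, where the height $h$ evolves as
follows.
\begin{compactitem}
\item In the \emph{body}, the heights are $\frac1L,\frac2L,\dots,1,1,\dots$. The
body contains the first round. It extends to each further round as long as the
player repeats her action in that round and $|W_j|<R$ at its start.
\item In the \emph{tail}, the height falls by $\frac1L$ per round until it equals
$\frac1L$. The tail is empty if the body ends at height $\frac1L$.
\end{compactitem}

\begin{prop}[A slow adversary]\label{prop:slow}
Against any player on $[-1,1]^d$ with fewer than $K$ switches, this adversary
satisfies $|w_t|\le1$ and $\|\delta\|_p\le4K^{1/p}L^{-1/q}$, and forces regret at
least $H/64$.
\end{prop}

\begin{proof}
Every body but the last is ended by a switch or by $|W_j|$ reaching $R$. A switch
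ends at most one body. The second event occurs at most once per coordinate,
because the tail moves $W_j$ in the same direction as the body. So there are at
most $(K-1)+d+1\le2K$ pulses.

Every complete pulse starts and finishes at height $1/L$, so $\delta_t\le2/L$ in
every round. Moreover, $\delta_t\ne0$ in at most $2L-1$ rounds of each pulse and
in at most one other round. Hence
$\|\delta\|_p\le\frac2L(4KL)^{1/p}\le4K^{1/p}L^{-1/q}$.

The heights in a tail sum to at most $(L-1)/2$. In particular,
$|W_j|\le R+L\le3R/2$ at all times. Suppose that pulse $i$ moves $W_j$ from $z$
to $z+\Delta_i$, and let $y$ be the $j$-th coordinate of the player's action
during its body. By~\eqref{eq:sign}, her loss during the pulse is at least
\[
\Delta_i y-(L-1)\ge-\frac{\Delta_i z}{R}-(L-1)
=\frac{\Delta_i^2+z^2-(z+\Delta_i)^2}{2R}-(L-1).
\]
We sum over the pulses and use~\eqref{eq:params}. With $W$ now denoting the final
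sum, we obtain
\begin{equation}\label{eq:loss}
\sum_t w_t\cdot x_t\ge\frac{1}{2R}\sum_i\Delta_i^2-\frac{|W|^2}{2R}-\frac{H}{64}.
\end{equation}
The best fixed action has loss $-\sum_j|W_j|$, so the regret is at least
\[
\sum_{j=1}^d\left(|W_j|-\frac{W_j^2}{2R}\right)
+\frac1{2R}\sum_i\Delta_i^2-\frac H{64}.
\]
Each term of the first sum is non-negative, and is at least $3R/8$ if
$|W_j|\ge R$. If the adversary runs out of coordinates, this sum is at least
$3Rd/8=3H/4$, and we are done.

Otherwise the pulses cover all $T$ rounds. Each has at most $2(L-1)$ rounds of
height below $1$, so $\sum_i|\Delta_i|\ge T-4K(L-1)\ge T/2$. By the
Cauchy--Schwarz inequality,
\[
\frac1{2R}\sum_i\Delta_i^2\ge\frac{T^2}{16KR}=\frac H{32}.\qedhere
\]
\end{proof}

Now shrink the cube by $\sqrt d$, so that it lies in the unit ball, and multiply
the losses by $a=\min\{1,\frac14VL^{1/q}K^{-1/p}\}$. Then~\eqref{eq:class} holds,
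and the regret is at least $aT/(64\sqrt K)=\Omega(\rho(\ell_d))$. The choice
$d=\min\{n,K\}$ proves the lower bound of Theorem~\ref{thm:convex}. The choice
$d=1$, applied to the first coordinate of the ball, proves that of
Theorem~\ref{thm:main}. The argument applies to every realization of the
player's actions, so randomization does not help her.

\subsection{Fixed Schedules}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $k=\lceil T/(2K)\rceil\le T/K$. Cut each scheduled block into windows of
length $k$, discarding the remainder. At most $K(k-1)\le T/2$ rounds are
discarded, so there are at least $K/2$ windows. In the $i$-th round of a window,
the adversary plays $\epsilon\min\{i,k+1-i\}e_1/k$, where $\epsilon$ is an
independent uniform sign for each window. Outside the windows it plays $0$. Then
$\|\delta\|_p\le\frac2kT^{1/p}\le4K^{1/p}k^{-1/q}$.

The player's action is constant on each window and independent of its sign, so
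her expected loss is zero. The heights in a window sum to at least $k/4$, so
Khintchine's inequality gives
$\bE|\sum_tw_t|=\Omega(k\sqrt K)=\Omega(T/\sqrt K)$. Rescaling the losses as
above yields the lower bound $\Omega(\rho(T/K))$.

For the converse, use at most $K$ blocks of length at most $m=\lceil T/K\rceil$.
Predict the total loss vector of a block $E$ by $|E|$ times the last vector seen.
The error is at most $m\sum_{t\in E}\delta_t$. By H\"older's inequality, the
errors have $\ell_2$ norm at most $m^{1+1/q}K^{1/2-1/p}V$. The better of the
optimistic method and plain mini-batching thus has regret $O(\rho(T/K))$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

The algorithm keeps a default action, the \emph{anchor}, which it updates by
mini-batching. It leaves the anchor only when the latest loss promises a definite
profit. To make such a departure short, the adversary must spend variation. If
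the departures are long, the player earns enough to restart with a doubled regret
allowance, and she then needs fewer switches.

Fix integers $m,N\ge1$ and a horizon of at most $mN$ rounds. Fix $\ell$ with
\[
\max\{1,m/\sqrt N\}\le\ell\le m,\qquad\text{and put}\qquad
\Lambda=\frac{m}{\ell\sqrt N}\in[N^{-1/2},1].
\]
Sections~\ref{sec:anchor} and~\ref{sec:alg} do not use the condition
$\|f_t\|\le1$.

\subsection{Choosing the Anchor}\label{sec:anchor}

Let $a>0$, and split the rounds into \emph{epochs} of length $m$, the last
possibly shorter. Before each epoch, an \emph{anchor rule} uses the past losses
to select $\bx\in\cD$ and a weight $\sigma\in(0,1]$. These determine a penalty
for leaving the anchor:
\[
P(\bx)=0,\qquad P(y)=\theta+\kappa|y-\bx|^2\quad(y\ne\bx),\qquad
\text{where }\ \theta=a\Lambda\sigma,\quad\kappa=\frac{a}{\Lambda\sigma^3}.
\]
For a round $t$ of the epoch, define
\[
c_t=\min_{y\in\cD}\,\big(f_t(y)+P(y)\big).
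\]
This is the cost of a fictitious player who sees $f_t$ in advance but pays the
penalty. The minimum exists because $P$ is lower semicontinuous.

\begin{lemma}[Anchor rules]\label{lem:anchor}
Suppose that one of the following holds:
\begin{compactenum}[(a)]
\item $\cD$ is the unit ball and the losses are linear;
\item $\ell=m$;
\item $\Lambda^{-2}\ge n\log N$, and $\|f_t\|\le N^{3/2}a$ for all $t$.
\end{compactenum}
Then there is an anchor rule which, on every sequence of at most $mN$ rounds,
satisfies
\[
\sum_tc_t-\min_{x\in\cD}\sum_tf_t(x)\le600\,am\sqrt N .
\]
\end{lemma}

We prove case (a) here and the other two in Appendix~\ref{app:convex}.

\begin{proof}[Proof of case (a)]
Let $B=6am\sqrt N$. At the start of an epoch, let $W$ be the sum of the past loss
vectors, and set
\[
\Phi=\sqrt{B^2+|W|^2},\qquad\bx=-\frac W\Phi,\qquad s=\frac B\Phi,\qquad
\sigma=\max\left\{\sqrt s,\frac1{\Lambda\sqrt N}\right\}.
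\]
Primes denote the same quantities at the end of the epoch. The vectors
$u=(s,\bx)$ and $u'=(s',\bx')$ have unit length in $\bR^{n+1}$. Let $r=|u'-u|$.
Taking the inner product of $\Phi u-\Phi'u'=(0,W'-W)$ with $u'$ gives
\begin{equation}\label{eq:leader}
\sum_{t\text{ in the epoch}}f_t(\bx')=\Phi\,u\cdot u'-\Phi'
=\Phi-\Phi'-\frac{Br^2}{2s}.
\end{equation}
We claim that every round of the epoch satisfies
\begin{equation}\label{eq:round}
c_t-f_t(\bx')\le\frac a{\sqrt N}+\frac{4ar}{\sqrt s}+\kappa r^2 .
\end{equation}
If $\sigma=1/(\Lambda\sqrt N)$, then $\theta=a/\sqrt N$, and we take $y=\bx'$ in
the definition of $c_t$. If $r=0$, we take $y=\bx$. In the remaining case,
$\sigma=\sqrt s$ and $r>0$, and we extrapolate beyond $\bx'$. Put
\[
\gamma=\min\left\{1,\frac{3r}{\Lambda s}\right\},\qquad
y=\bx+\frac{\bx'-\bx}{\gamma}.
\]
The point $y$ lies in the ball. This is clear if $\gamma=1$. Otherwise
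$r/\gamma\le s/3$. Since $u\cdot(u'-u)\le0$, we have
$\bx\cdot(\bx'-\bx)\le s(s-s')\le sr$, and hence
\[
|y|^2\le1-s^2+\frac{2sr}{\gamma}+\frac{r^2}{\gamma^2}
\le1-s^2+\frac{2s^2}3+\frac{s^2}9\le1 .
\]
As $f_t$ is linear and $\bx'=(1-\gamma)\bx+\gamma y$,
\[
c_t\le(1-\gamma)f_t(\bx)+\gamma\big(f_t(y)+P(y)\big)
\le f_t(\bx')+\gamma\theta+\frac{\kappa r^2}\gamma .
\]
Here $\gamma\theta\le3ar/\sqrt s$ and
$\kappa r^2/\gamma\le\kappa r^2+ar/(3\sqrt s)$. This proves~\eqref{eq:round}.

The definition of $\sigma$ gives $\kappa\le a\sqrt N/s$. Also,
$4r/\sqrt s\le2/\sqrt N+2\sqrt Nr^2/s$. The right side of~\eqref{eq:round} is
therefore at most
\[
\frac{3a}{\sqrt N}+\frac{3a\sqrt Nr^2}{s}
=\frac{3a}{\sqrt N}+\frac1m\cdot\frac{Br^2}{2s}.
\]
By~\eqref{eq:leader}, the $c_t$ of one epoch sum to at most
$\Phi-\Phi'+3am/\sqrt N$. Summing over the epochs gives
$\sum_tc_t\le B-|\sum_tw_t|+3am\sqrt N$, which is the lemma with constant $9$.
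\end{proof}

\subsection{Choosing When to Switch}\label{sec:alg}

Let $C_1=601$ and
\[
a_0=8V\ell^{1/q}N^{-1/p}.
\]
The player proceeds as follows.
\begin{enumerate}
\item \textbf{Phases.} Phase $j=0,1,\dots$ runs a fresh copy of the anchor rule
with $a=2^ja_0$. Its epochs are counted from the start of the phase.
\item \textbf{Segments.} Each epoch is divided into segments. At the start of a
segment, let $v$ be the most recent loss ($v=f_0$ in the first round). The player
chooses a minimizer of $v+\frac12P$ over $\cD$ and holds it. The segment
\emph{expires} after the first round $t$ with $\|f_t-v\|>a/(8\sigma)$. It also
ends if its epoch ends.
\item \textbf{Bets.} A segment whose action differs from the anchor is a
\emph{bet}. Let $\sigma_t$ be the weight in force in round $t$, and let $U$ be the
sum of $\sigma_t$ over the rounds of the current phase that lie in bets. The phase
is \emph{completed}, and its current epoch ends, after the first round with
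$U\ge12C_1N\ell$.
\end{enumerate}
In case (a) the minimizer in step 2 is either $\bx$ or a projection onto the
ball, so a round takes $O(n)$ arithmetic operations. For use in
Section~\ref{sec:adapt}, the next statement allows $f_0$ to be any loss known to
the player.

\begin{prop}\label{prop:alg}
Assume case (a) or (b) of Lemma~\ref{lem:anchor}, or assume that
$\Lambda^{-2}\ge n\log N$ and $f_0=0$. On every sequence of at most $mN$ losses
with $\|\delta\|_p\le V$, the algorithm uses at most $C_2N$ blocks, where
$C_2=61C_1$. Its regret is at most
\[
C_1a_0m\sqrt N=8C_1\,m\sqrt N\cdot V\ell^{1/q}N^{-1/p}.
\]
\end{prop}

\begin{proof}
If $f_0=0$, then
$\|f_t\|\le V(mN)^{1/q}\le V(\ell N^{3/2})^{1/q}\le N^{3/2}a_0$. So under each of
the assumptions, Lemma~\ref{lem:anchor} applies in every phase.

\paragraph{One round.}
Let $\xi_t=\max\{\delta_t-a_0/8,0\}$. If $p=\infty$, then $\xi_t=0$. If $p<\infty$,
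then $\xi_t^2\le(a_0/8)^2(8\delta_t/a_0)^p$ and $(8V/a_0)^p\le N$. In both cases,
\begin{equation}\label{eq:xi}
\sum_t\xi_t^2\le a_0^2N/64 .
\end{equation}
In round $t$ we have $\|f_{t-1}-v\|\le a/(8\sigma)$, and so
$\|f_t-v\|\le a/(4\sigma)+\xi_t$. For every $y\in\cD$, the penalty $P(y)$ is at
least $\kappa|y-\bx|^2$ and at least
$2\sqrt{\theta\kappa}\,|y-\bx|=(2a/\sigma)|y-\bx|$. It follows that
\[
\|f_t-v\|\,|y-\bx|
\le\frac a{4\sigma}|y-\bx|+\frac\kappa8|y-\bx|^2+\frac{2\xi_t^2}\kappa
\le\frac{P(y)}4+\frac{2\xi_t^2}{\kappa}.
\]
We apply this to both $y$ and $x_t$. Since $x_t$ minimizes $v+\frac12P$,
\begin{align*}
f_t(x_t)-f_t(y)
&\le v(x_t)-v(y)+\|f_t-v\|\,\big(|x_t-\bx|+|y-\bx|\big)\\
&\le\tfrac34P(y)-\tfrac14P(x_t)+4\xi_t^2/\kappa .
\end{align*}
Minimizing over $y$ and using $\kappa\ge a/\Lambda$, we get
\begin{equation}\label{eq:profit}
f_t(x_t)\le c_t-\tfrac14P(x_t)+4\Lambda\xi_t^2/a .
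\end{equation}

\paragraph{Regret.}
During a bet, $P(x_t)\ge a\Lambda\sigma_t$. By~\eqref{eq:xi}, the last terms
of~\eqref{eq:profit} sum over a phase to at most $a\Lambda N\le am\sqrt N$.
Lemma~\ref{lem:anchor} now shows that the regret of a phase, against the best
fixed action for that phase, is at most
\[
C_1am\sqrt N-\tfrac14a\Lambda U .
\]
Since $\Lambda N\ell=m\sqrt N$, a completed phase has regret at most
$-2C_1am\sqrt N$. This cancels the largest possible regret of the following
phase, whose parameter is $2a$. The total regret is at most the sum of the
regrets of the phases. It is therefore at most $C_1a_0m\sqrt N$ if there is one
phase, and at most $0$ if there are more.

\paragraph{Switches.}
By the triangle inequality, a bet that expires has $\sum\sigma_t\delta_t>a/8$,
where the sum is over its rounds. Let $I$ be the set of rounds of phase $j$ that
lie in bets. As $\sigma_t\le1$, we have
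$\sum_{t\in I}\sigma_t^q\le U\le13C_1N\ell$. By H\"older's inequality, the number
of bets that expire in phase $j$ is at most
\[
\frac{8}{2^ja_0}\sum_{t\in I}\sigma_t\delta_t
\le\frac{8V}{2^ja_0}\,(13C_1N\ell)^{1/q}\le2^{-j}\cdot13C_1N .
\]
So at most $26C_1N$ bets expire in the whole game.

A completed phase lasts at least $N\ell\ge m$ rounds, so there are at most $N+1$
phases. Each has at most one short epoch, which gives at most $2N+1\le3N$ epochs.
An epoch containing $b$ bets consists of at most $2b+1$ blocks, and all of its
bets but at most one expire. The total number of blocks is thus at most
$52C_1N+9N\le C_2N$.
\end{proof}

\subsection{Setting the Parameters}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}
and~\ref{thm:convex}]
If $K<C_2$, the player never switches. Her regret is at most
$2T\min\{1,VT^{1/q}\}=O(\rho(\ell_1))$. Otherwise, let
\[
N=\lfloor K/C_2\rfloor,\qquad m=\lceil T/N\rceil,\qquad
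\ell=\max\left\{1,m\sqrt{\min\{d,N\}/N}\right\},
\]
with $d=1$ for Theorem~\ref{thm:main} and $d=n\log(eK)$ for
Theorem~\ref{thm:convex}. The first choice falls under case (a). With the second,
either $\ell=m$ or $\Lambda^{-2}\ge d\ge n\log N$. As $\ell=O(\ell_d)$,
Proposition~\ref{prop:alg} gives at most $K$ blocks and regret
$O\big(\frac T{\sqrt K}V\ell_d^{1/q}K^{-1/p}\big)$. Mini-batched subgradient
descent has regret $O(T/\sqrt K)$~\cite{chen}. The player runs whichever
algorithm has the smaller bound.
\end{proof}

\section{Unknown Variation}\label{sec:adapt}

We prove Theorem~\ref{thm:adapt} with $c=1/(8C_2)$. The factor $J^{1/4}$ appears
because dividing both $T$ and $K$ by $J$ multiplies $T^{3/2}/K^{7/4}$ by
$J^{1/4}$. The adversary tries geometrically increasing scales until it finds one
on which the player spends few switches.

\begin{proof}[Proof of the lower bound]
Let $S=\lceil J/10\rceil$, $T'=\lfloor T/(2S)\rfloor$ and $K'=\lceil K/S\rceil$.
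Since $K\ge1/c\ge64$, we have $T\ge K^{3/2}\ge8K$. Hence
$T'\ge T/(4S)\ge2K/S\ge K'$. Let $H,R,L$ be the parameters of
Section~\ref{sec:slow} for $T'$, $K'$ and $d=1$, so that $H=T'/\sqrt{K'}$ and
$R=2H$. Define $a_1,\dots,a_S$ by
\[
8a_i\sqrt{K'/L}=2^{10(i-1)}V_0 .
\]

The adversary plays up to $S$ stages of $2T'$ rounds each. In stage $i$ it runs a
fresh copy of the strategy of Section~\ref{sec:slow} on the first coordinate, with
the losses multiplied by $a_i$. It halts this copy after $T'$ rounds, or on seeing
the player's $K'$-th switch within the stage, whichever comes first. Halting means
ending the current body, finishing the tail, and then playing $0$. There is room
for this because $L\le T'$.

Call a stage \emph{quiet} if its first $T'$ rounds contain fewer than $K'$
switches. After the first quiet stage, the adversary plays $0$ until the end.

Every stage has at most $K'+1\le2K'$ pulses, so the proof of
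Proposition~\ref{prop:slow} gives the following facts about stage $i$.
\begin{compactitem}
\item Its variation is at most $4a_i\sqrt{K'/L}$.
\item Its loss vectors sum to a vector of norm at most $\frac32a_iR=3a_iH$.
\item By~\eqref{eq:loss}, the player's loss in it is at least
$-a_i(\frac94H+\frac1{64}H)\ge-3a_iH$.
\item If it is quiet, its regret is at least $a_iH/64$. Finishing the last tail
does not affect this bound, since~\eqref{eq:loss} charges for the tail of every
pulse.
\end{compactitem}
Let $j$ be the last stage played. Then
$\max\{V_0,\|\delta\|_2\}\le8a_j\sqrt{K'/L}\le2^JV_0$. An $\alpha$-adaptive player
therefore makes fewer than $K\le SK'$ switches, and so stage $j$ is quiet. Her
total regret is at least
\[
\frac{a_jH}{64}-6H\sum_{i<j}a_i
\ge a_jH\left(\frac1{64}-\frac6{1023}\right)\ge\frac{a_jH}{128}.
\]
Using $L\ge H/(128K')$, we conclude that
\[
\alpha\ge\frac{H}{1024}\sqrt{\frac L{K'}}
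=\Omega\left(\frac{(T')^{3/2}}{(K')^{7/4}}\right)
=\Omega\left(\frac{J^{1/4}T^{3/2}}{K^{7/4}}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $N=\lfloor K/(4C_2)\rfloor\ge J+1$, $m=\lceil T/N\rceil$ and
$N_k=2^k\lceil N/(J+1)\rceil$. The player keeps a guess $\hat V$, the least of the
numbers $V_0,2V_0,4V_0,\dots$ that bounds the $\ell_2$ variation seen so far. A
stage is a maximal interval of rounds played under one guess, so there are at most
$J+1$ stages. Within a stage she makes runs $k=0,1,\dots$. Run $k$ uses the
algorithm of Proposition~\ref{prop:alg} with parameters $m$, $N_k$,
$\ell=\max\{1,m/\sqrt{N_k}\}$ and $\hat V$, taking the most recent loss as $f_0$.
It lasts $mN_k$ rounds or until the stage ends.

The last loss $w_t$ of a stage may violate the guess. Replacing it by $w_{t-1}$
removes the violation, leaves the actions of that run unchanged, and changes its
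regret by at most $2\delta_t$. This is at most twice the updated guess. Up to this
correction, Proposition~\ref{prop:alg} applies to every run.

The runs begun in a stage of length $T''$ satisfy $\sum_kN_k\le N_0+2T''/m$. Over
all stages, the sum is at most $(J+1)N_0+2N\le4N$. So the player uses at most
$4C_2N\le K$ blocks.

Every run has $N_k\le K\le(T/K)^2\le m^2$, so run $k$ has regret
$O(\hat Vm^{3/2}N_k^{-1/4})$. These bounds and the corrections form geometric
series in $k$ and in the guess, and no guess exceeds $2\max\{V_0,\|\delta\|_2\}$.
Hence $\alpha=O(m^{3/2}N_0^{-1/4}+1)=O(J^{1/4}T^{3/2}/K^{7/4})$.
\end{proof}

\begin{remark}
The lower bound does not depend on large losses. Let $V_0=1$ and
$K=\lfloor T^b\rfloor$ for a fixed $b\in(2/5,2/3]$. Then
$L/K'\le S/K+S^{3/2}T/K^{5/2}$. So for large $T$, all the $a_i$ are at most $1$ if
$J$ is a small enough multiple of $\log T$. Any guarantee
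$\alpha(1+\|\delta\|_2)$ that holds for all sequences with $|w_t|\le1$ must
therefore have $\alpha=\Omega\big((\log T)^{1/4}\,T^{3/2}/K^{7/4}\big)$, with a
constant depending on $b$.
\end{remark}

\section{Conclusion}

We determined, up to universal constants, the minimax regret of
switching-constrained OLO with slowly varying losses. The $T/\sqrt K$ lower bound
holds against an adversary that takes order $T/K^{3/2}$ rounds to turn, and fails
against slower ones. Beyond that point the rate has phase transitions, and
choosing switching times online gives a polynomial advantage. We did not close
the logarithmic gap in Theorem~\ref{thm:convex}. We also leave open the range
$p<2$ and the price of unknown variation when $K>T^{2/3}$.

\clearpage
\appendix
\part*{Supplementary Material}

\section{Anchor Rules for General Convex Losses}\label{app:convex}

We prove the remaining cases of Lemma~\ref{lem:anchor}. Both use $\sigma=1$, so
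$\theta=a\Lambda$ and $\kappa=a/\Lambda$. Let $F=\sum_tf_t$, and let $x^*$ minimize
$F$ over $\cD$. For an epoch $E$, let $F_E=\sum_{t\in E}f_t$.

\subsection{Proximal Anchors}

\begin{proof}[Proof of case (b)]
Here $\theta=a/\sqrt N$ and $\kappa=a\sqrt N$. Start from any anchor. After epoch
$E$, let the new anchor $\bx'$ minimize $F_E(y)+m\kappa|y-\bx|^2$ over $\cD$. Take
$y=\bx'$ in the definition of $c_t$ and use strong convexity:
\[
\sum_{t\in E}c_t\le m\theta+F_E(\bx')+m\kappa|\bx'-\bx|^2
\le m\theta+F_E(x^*)+m\kappa\big(|x^*-\bx|^2-|x^*-\bx'|^2\big).
\]
Summing over the epochs gives $\sum_tc_t-F(x^*)\le Nm\theta+4m\kappa=5am\sqrt N$.
\end{proof}

\subsection{Exponential-Weights Anchors}

We use two published facts.
\begin{compactenum}[(i)]
\item Let $\pi$ have density proportional to $e^{-\lambda|y|^2/2-G(y)}$ on a convex
set, with $G$ convex. Then its covariance is at most $I/\lambda$~\cite{brascamp}.
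Applying this to all exponential tilts of $\pi$ gives
$\log\bE_\pi e^{g\cdot(y-\bE_\pi y)}\le|g|^2/(2\lambda)$ for every vector $g$.
\item A non-constant affine function $Y$ of a log-concave random vector has a
log-concave density. If $\bE Y=0$ and $\bE Y^2=\tau^2$, then $\Pr(Y\ge0)\ge1/e$
and the density is at most $1/\tau$~\cite[Section~5]{lovasz}.
\end{compactenum}

\begin{lemma}\label{lem:clip}
Let $Y$ be log-concave with mean zero, or identically zero. For $0\le b\le1$,
\[
\log\bE e^{-b\max\{Y,-1\}}\le34^2b^2.
\]
\end{lemma}

\begin{proof}
We find $Z$ with $-1\le Z\le\max\{Y,-1\}$, $\bE Z\ge0$ and $\bE Z^2\le34^2$. If
$\bE Y^2\le34^2$, take $Z=\max\{Y,-1\}$. Otherwise (ii) gives
$\Pr(Y\ge4)\ge\frac1e-\frac4{34}\ge\frac14$, and we take $Y$ clipped to $[-1,4]$.
The claim now follows from the inequality $e^{-z}\le1-z+z^2$ for $z\ge-1$.
\end{proof}

\begin{proof}[Proof of case (c)]
We may assume that $\cD$ is not a single point. Densities are taken on its affine
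hull. Let $\lambda=\Lambda^{-2}$ and $\beta=\lambda/(4a\sqrt N)$, so that
\begin{equation}\label{eq:beta}
\beta\theta=\frac{\beta\kappa}\lambda=\frac1{4\Lambda\sqrt N}\le\frac14,\qquad
\frac{\theta\kappa}{\lambda}=\theta^2,\qquad
\beta\theta^2=\frac a{4\sqrt N}.
\end{equation}
Before each epoch, let $\pi$ be the distribution on $\cD$ with density
proportional to
\[
\exp\Big(-\frac\lambda2|y|^2-\frac\beta m\sum_{\text{past }t}f_t(y)\Big).
\]
The anchor $\bx$ is the mean of $\pi$. It lies in the relative interior of $\cD$.
We first show that every round of the epoch satisfies
\begin{equation}\label{eq:mix}
c_t\le-\frac1\beta\log\bE_\pi e^{-\beta f_t}+\frac{580\,a}{\sqrt N}.
\end{equation}

Put $\phi=f_t-c_t$. By the definition of $c_t$, we have $\phi(\bx)\ge0$ and
$\phi(y)\ge-\theta-\kappa|y-\bx|^2$ on $\cD$. Let $z$ minimize
$\phi(y)+\kappa|y-\bx|^2$ over $\cD$, and set $g=2\kappa(\bx-z)$. The optimality
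condition at $z$ gives, for all $y\in\cD$,
\begin{equation}\label{eq:minorant}
\phi(y)\ge\phi(z)+g\cdot(y-z)\ge-\theta+\frac{|g|^2}{4\kappa}+g\cdot(y-\bx).
\end{equation}
If $|g|^2\ge8\theta\kappa$, then (i), \eqref{eq:beta} and~\eqref{eq:minorant} yield
\[
\log\bE_\pi e^{-\beta\phi}
\le-\frac{\beta|g|^2}{8\kappa}+\frac{\beta^2|g|^2}{2\lambda}\le0 .
\]
Suppose instead that $|g|^2<8\theta\kappa$. The function
$\psi(y)=\phi(y)-g\cdot(y-\bx)$ is convex, is non-negative at $\bx$, and is at
least $-\theta$ by~\eqref{eq:minorant}. Taking a subgradient at $\bx$, we get
$\psi\ge\theta\max\{Y,-1\}$ for an affine function $Y$ that vanishes at $\bx$, and
so has mean zero under $\pi$. The Cauchy--Schwarz inequality, (i) and
Lemma~\ref{lem:clip} give
\begin{align*}
\log\bE_\pi e^{-\beta\phi}
&\le\tfrac12\log\bE_\pi e^{-2\beta g\cdot(y-\bx)}
+\tfrac12\log\bE_\pi e^{-2\beta\theta\max\{Y,-1\}}\\
&\le\frac{\beta^2|g|^2}\lambda+2\cdot34^2\beta^2\theta^2
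\le2320\,\beta^2\theta^2=\frac{580\,\beta a}{\sqrt N}.
\end{align*}
In both cases~\eqref{eq:mix} follows.

An epoch $E$ has at most $m$ rounds, so H\"older's inequality gives
\[
\bE_\pi e^{-\beta F_E/m}\le\prod_{t\in E}\big(\bE_\pi e^{-\beta f_t}\big)^{1/m}.
\]
The product of the left sides over all epochs telescopes to
$\bE_{\pi_1}e^{-\beta F/m}$, where $\pi_1$ is the distribution of the first epoch.
Summing~\eqref{eq:mix}, we obtain
\[
\sum_tc_t\le-\frac m\beta\log\bE_{\pi_1}e^{-\beta F/m}+580\,am\sqrt N .
\]
The set $x^*+N^{-2}(\cD-x^*)$ has $\pi_1$-measure at least
$N^{-2n}e^{-\lambda/2}\ge e^{-5\lambda/2}$. Since $\|F\|\le mN\cdot N^{3/2}a$, we
have $F\le F(x^*)+2am\sqrt N$ on this set. Finally, $m\lambda/\beta=4am\sqrt N$,
and therefore
\[
\sum_tc_t\le F(x^*)+(2+10+580)\,am\sqrt N .\qedhere
\]
\end{proof}

\end{document}
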